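\documentclass{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{remark}
\newtheorem*{rmk}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Square negative correlation in most bases and in none]{The square negative correlation property\\ in most bases and in none}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether every centered convex body has a linear image with the square negative correlation property in some orthonormal basis. It does not: for all large $n$ there is a centered convex body in $\R^n$ on which at most $C\sqrt n$ nonzero linear functionals can have pairwise non-positively correlated squares. We also find the size of the failure. For the worst isotropic body and its best orthonormal basis, the largest covariance of two squared coordinates is $(2+o(1))/n$. For origin-symmetric bodies of large dimension the answer is the opposite one: in isotropic position, all of them have the property in most orthonormal bases.
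\end{abstract}

\maketitle

\section{Introduction and notation}

For a random vector $X$ in $\R^n$ and $u,v\in\R^n$, put
$$
f_X(u,v)=\Cov\big(\langle X,u\rangle^2,\langle X,v\rangle^2\big).
$$
The square negative correlation property (SNCP) with respect to an orthonormal basis $\{\eta_i\}_{i=1}^n$ means that $f_X(\eta_i,\eta_j)\le0$ whenever $i\ne j$. We call $X$ centered if $\E X=0$, and isotropic if in addition its covariance matrix is the identity. A convex body $K$ has any of these properties when its uniform distribution does, and we then write $f_K$ for $f_X$. The Euclidean norm is $|\cdot|$, and $c,C$ are positive constants, absolute unless otherwise stated.

Anttila, Ball and Perissinaki \cite{ABP} established the SNCP in the canonical basis for the balls $B_p^n$, and Wojtaszczyk \cite{W} did so for generalized Orlicz balls. Alonso-Guti\'errez and Bastero \cite{AB} proved it in \emph{every} orthonormal basis for the hyperplane projections of the cube. Alonso-Guti\'errez and Bernu\'es \cite{ABe} then showed that every basis works for $B_p^n$ if $p\ge2$, whereas for $1\le p<2$ and large $n$ some bases work and others do not. Another failure, in the canonical basis, occurs for the unit ball of $|x|+\max\{|y|,|z|\}$ \cite{W}. These counterexamples concern a particular basis, and they leave the following question open.

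\medskip
\textit{Does every centered convex body have a linear image that satisfies the SNCP with respect to some orthonormal basis?}
\medskip

The original interest of the SNCP was that a single good basis gives $\Var|X|^2\le Cn$ for an isotropic log-concave vector $X$. This estimate, the variance conjecture, is now a theorem of Klartag and Lehec \cite{KL}. Chen and Klartag \cite[Corollary 1.3]{CK} found its sharp form: if $X$ is uniform on an isotropic convex body, then
\begin{equation}\label{eq:CK}
\Var|X|^2\le\frac{4n(n+1)^2}{(n+3)(n+4)},
\end{equation}
with equality for the regular simplex. These bounds do not decide the sign of $f_X$.

In Section 3 we answer the question in the negative. The obstruction already appears for about $\sqrt n$ vectors, and they need not be orthogonal.

\begin{thm}\label{thm:none}
Let $0<\eps<2$. There are $C(\eps)$ and $n_0(\eps)$ such that for every $n\ge n_0(\eps)$ some isotropic convex body $K\subset\R^n$ has the following property. If $u_1,\dots,u_m\in S^{n-1}$ and $m>C(\eps)\sqrt n$, then
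$$
\max_{r\ne s}f_K(u_r,u_s)>\frac{2-\eps}{n}.
$$
\end{thm}

Since $f_{TK}(\eta_i,\eta_j)=f_K(T^*\eta_i,T^*\eta_j)$, we obtain at once

\begin{cor}\label{cor:none}
For all large $n$ there is a centered convex body $K\subset\R^n$ such that no image $TK$, $T\in GL(n)$, satisfies the SNCP with respect to any orthonormal basis.
\end{cor}

The body is an iterated $\ell_p$-sum of slightly truncated simplices, with exponents that decrease towards $1$. It is analysed with two tools from \cite{ABe}: the formula for $f_X$ under permutation symmetry, and a quotient of Gamma functions.

In Section 4 we consider a random orthonormal basis, by which we mean the columns of a Haar distributed orthogonal matrix. Here the classical implication can be reversed: the variance of $|X|^2$ decides the SNCP, and the threshold is $2n$. Let $C_P$ be the least constant such that $\Var F(X)\le C_P\,\E|\nabla F(X)|^2$ for all smooth $F$. For isotropic log-concave vectors, $1\le C_P\le C\log n$ by a theorem of Klartag \cite{K2}. This is enough for us, although $C_P\le C$ has since been proved \cite{BKL}.

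\begin{thm}\label{thm:random}
Let $X$ be an isotropic log-concave vector in $\R^n$, $n\ge2$, and let $\{\eta_i\}_{i=1}^n$ be a random orthonormal basis. For every $t>0$,
$$
\Pro\left\{\max_{i\ne j}\left|f_X(\eta_i,\eta_j)-\frac{\Var|X|^2-2n}{n(n+2)}\right|>\frac{t\,C_P}{n^{3/2}}\right\}\le Cn^2e^{-c\sqrt t}.
$$
\end{thm}

Together with \eqref{eq:CK}, this shows that the number $2$ in Theorem \ref{thm:none} is optimal.

\begin{cor}\label{cor:sharp}
With $K$ ranging over isotropic convex bodies in $\R^n$ and $\{\eta_i\}$ over orthonormal bases,
$$
\lim_{n\to\infty}\ n\,\sup_K\ \min_{\{\eta_i\}}\ \max_{i\ne j}f_K(\eta_i,\eta_j)=2.
$$
\end{cor}

In Section 5 we prove that symmetric bodies stay below the threshold. Thus the lack of symmetry in Theorem \ref{thm:none} cannot be avoided.

\begin{thm}\label{thm:sym}
There is an absolute constant $n_0$ with the following property. If $n\ge n_0$ and $K=-K$ is an isotropic convex body in $\R^n$, then with probability at least $1-1/n$ a random orthonormal basis satisfies
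$$
f_K(\eta_i,\eta_j)\le-\frac1{3n}\qquad\text{for all } i\ne j.
$$
\end{thm}

In particular, the bad bases found in \cite{ABe} for $B_p^n$, $1\le p<2$, are exceptional when $n$ is large.

\section{Preliminary results}

For an isotropic vector $Y$ we write
$$
\kappa_Y(u,v)=\E\langle Y,u\rangle^2\langle Y,v\rangle^2-G(u,v),\qquad G(u,v)=|u|^2|v|^2+2\langle u,v\rangle^2 .
$$
This is a joint cumulant of order four. Hence, if $Y_1$ and $Y_2$ are independent,
\begin{equation}\label{eq:add}
\kappa_{(Y_1,Y_2)}\big((u_1,u_2),(v_1,v_2)\big)=\kappa_{Y_1}(u_1,v_1)+\kappa_{Y_2}(u_2,v_2).
\end{equation}

Let $L$ be an $m$-dimensional convex body with the origin in its interior, $\|\cdot\|_L$ its gauge and $X_L$ a uniform vector on $L$. If $L$ is isotropic and $p\ge1$, we denote by $Y_{L,p}$ the vector with density proportional to $\exp(-\lambda\|x\|_L^p)$, where $\lambda$ is chosen to make it isotropic. Put
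$$
\rho(m,p)=\frac{\Gamma\left(1+\frac mp\right)\Gamma\left(1+\frac{m+4}p\right)}{\Gamma\left(1+\frac{m+2}p\right)^2}.
$$
The next lemma is a form of the representation of $\ell_p$-balls in \cite{SZ,BGMN}.

\begin{lemma}\label{lem:radial}
Let $p\ge1$.
\begin{itemize}
\item[(i)] For an isotropic $m$-dimensional convex body $L$,
$$\kappa_{Y_{L,p}}+G=\rho(m,p)\,(\kappa_{X_L}+G).$$
\item[(ii)] If $Y_{L_1,p}$ and $Y_{L_2,p}$ are independent, then $(Y_{L_1,p},Y_{L_2,p})$ has the law of $Y_{L,p}$ for some isotropic convex body $L$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Z>0$ be independent of $X_L$, with density proportional to $z^{m+p-1}e^{-z^p}$. The density of $ZX_L$ at $x$ is proportional to $\int_{\|x\|_L}^\infty z^{p-1}e^{-z^p}dz$, that is, to $e^{-\|x\|_L^p}$. Since $\E Z^4/(\E Z^2)^2=\rho(m,p)$, we get (i).

The pair in (ii) has density proportional to $e^{-\|x\|^p}$, where
$$\|(x_1,x_2)\|=\big(\lambda_1\|x_1\|_{L_1}^p+\lambda_2\|x_2\|_{L_2}^p\big)^{1/p}$$
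is the gauge of a convex body $L'$. So the pair has the law of $ZX_{L'}$. As it is isotropic, a dilate of $L'$ is isotropic.
\end{proof}

\begin{lemma}\label{lem:rho}
If $m\ge2$ and $1\le q\le p\le2$, then
$$
\frac{\rho(m,q)}{\rho(m,p)}\ge1+\frac{p-q}{8m}\qquad\text{and}\qquad\rho(m,p)\le1+\frac4m .
$$
\end{lemma}

\begin{proof}
Euler's product gives $\rho(m,p)=\prod_{k\ge1}(1-4z_k^{-2})^{-1}$ with $z_k=kp+m+2$. For $k\ge m$ we have $z_k\le4k$, so
$$
-\frac{\partial}{\partial p}\log\rho(m,p)=\sum_{k\ge1}\frac{8k}{z_k(z_k^2-4)}\ge\sum_{k\ge m}\frac1{8k^2}\ge\frac1{8m}.
$$
This proves the first inequality, and also that
$$\rho(m,p)\le\rho(m,1)=\frac{(m+3)(m+4)}{(m+1)(m+2)}\le1+\frac4m.$$
\end{proof}

We will also need three standard facts about the standard Gaussian measure $\gamma$; see \cite{NP}. Write $F=\sum_{k\ge0}F_k$ for the Hermite expansion of $F\in L^2(\gamma)$.
\begin{itemize}
\item[(G1)] A polynomial $F$ of degree at most $4$ satisfies $\|F\|_q\le q^2\|F\|_2$ for $q\ge2$.
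\item[(G2)] For $F\in W^{1,2}(\gamma)$ we have $\E|\nabla F|^2=\sum_kk\,\E F_k^2$. In particular, if $F$ is even then $\Var F\le\frac12\E|\nabla F|^2$.
\item[(G3)] The operator $RF=\sum_kF_k/(k+1)$ is Markov, being an average of the Ornstein--Uhlenbeck semigroup. For $F,F'\in W^{1,2}(\gamma)$,
$$
\Cov(F,F')=\E\langle R\nabla F,\nabla F'\rangle,\qquad
\E FF'=\E(RF)F'+\E\langle\nabla RF,\nabla F'\rangle .
$$
\end{itemize}

\section{A convex body with the SNCP in no basis}

This section contains the proof of Theorem \ref{thm:none}. For independent centered exponential variables, $\kappa(u,v)=6\sum u_i^2v_i^2$. Passing to a convex body costs about $4/n$, by Lemmas \ref{lem:radial} and \ref{lem:rho}. Two flat vectors are then left with a covariance of about $2/n$, but two disjointly supported vectors get a negative one. We will add a weak positive correlation at every dyadic scale, so that only few vectors can avoid each other.

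We start with the building block. Let $E_d=\{x\in\R^{d+1}:\sum x_i=0\}$.

\begin{lemma}\label{lem:leaf}
Let $d\ge3$ and $\delta>0$. There is an isotropic convex body $L\subset E_d$ such that, for all $p>1$ close enough to $1$,
$$
\kappa_{Y_{L,p}}(u,v)\ge(6-\delta)\sum_{i=1}^{d+1}u_i^2v_i^2\qquad(u,v\in E_d).
$$
\end{lemma}

\begin{proof}
The permutations of coordinates act irreducibly on $E_d$, so every invariant convex body has an isotropic dilate. The invariant quartic forms on $E_d$ are spanned by $|u|^4$ and $\sum u_i^4$. By polarization, an invariant isotropic vector $Y$ satisfies
$$
\kappa_Y(u,v)=a\,G(u,v)+b\sum_iu_i^2v_i^2
$$
for some $a,b\in\R$; compare \cite[Proposition 4.1]{ABe}. With $\xi_1=\frac{e_1-e_2}{\sqrt2}$ and $\xi_2=\frac{e_3-e_4}{\sqrt2}$ we have $a=\kappa_Y(\xi_1,\xi_2)$ and $3a+\frac b2=\kappa_Y(\xi_1,\xi_1)$. Thus $a$ and $b$ depend continuously on the fourth moments. By Lemma \ref{lem:radial}(i), it suffices to find an invariant $L$ for which $Y_{L,1}$ has $a>0$ and $b>6-\delta$.

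Consider the simplex $\Delta=\{x\in E_d:x_i\ge-1\text{ for all }i\}$, whose gauge is $\max_i(-x_i)$. The orthogonal projection onto $E_d$ of a vector of independent standard exponential variables is isotropic, and its density is proportional to $e^{-(d+1)\|x\|_\Delta}$. The fourth cumulant of an exponential variable is $6$. So the isotropic dilate of $\Delta$ gives $a=0$ and $b=6$.

The vertices of $\Delta$ are the points $(d+1)e_i-(1,\dots,1)$. Cut them off by setting $\Delta_s=\{x\in\Delta:\max_i x_i\le d-s\}$ for small $s\ge0$. For the isotropic dilate of $\Delta_s$, Lemma \ref{lem:radial}(i) gives
$$
1+a=\rho(d,1)\,\frac{\E\langle X_{\Delta_s},\xi_1\rangle^2\langle X_{\Delta_s},\xi_2\rangle^2}{\big(\frac1d\E|X_{\Delta_s}|^2\big)^2}.
$$
The function $\langle x,\xi_1\rangle^2\langle x,\xi_2\rangle^2$ vanishes at every vertex, while $|x|^2$ attains its maximum over $\Delta$ at every vertex. For small $s>0$, on the removed set the first function is therefore smaller than its mean over $\Delta$, and the second is larger than its mean. So the truncation strictly increases the numerator and decreases the denominator, and $a>0$. For small $s$ we also have $b>6-\delta$.
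\end{proof}

Fix $d\ge3$ and let $n\ge d^2$. Write $n=d_1+\dots+d_k$ with $d_l\in\{d,d+1\}$, and put
$$
N=n+k\le\left(1+\tfrac1d\right)n .
$$
Let $\cP_0$ be a partition of $\{1,\dots,N\}$ into cells of sizes $d_1+1,\dots,d_k+1$. We obtain $\cP_j$ from $\cP_{j-1}$ by merging cells in pairs, leaving at most one cell unpaired. This goes on up to $h=\lceil\log_2k\rceil$, where a single cell remains. We regard the cells, labelled by their levels, as the nodes of a rooted tree.

Let $E\subset\R^N$ be the $n$-dimensional space of vectors whose coordinates add up to zero on each cell of $\cP_0$. For a cell $B$, let $u_B$ be the restriction of $u$ to $B$, and let $E_B=\{u_B:u\in E\}$. For $0\le j\le h$ and $B\in\cP_j$ we have
\begin{equation}\label{eq:tree}
\#\cP_j=\lceil k2^{-j}\rceil\le2^{1-j}n,\qquad\dim E_B\le(d+1)2^j .
\end{equation}

\begin{proposition}\label{prop:body}
Let $d\ge3$ and $0<\delta<1$. There is $\alpha=\alpha(d,\delta)>0$ such that, for every $n\ge d^2$, some isotropic convex body $K\subset E$ satisfies
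$$
\Big(1+\frac4n\Big)\big(1+f_K(u,v)\big)\ge1+(6-\delta)\sum_{i=1}^Nu_i^2v_i^2+\sum_{j=1}^h\frac{\alpha}{j^22^j}\sum_{B\in\cP_j}|u_B|^2|v_B|^2
$$
for all unit vectors $u,v\in E$.
\end{proposition}

\begin{proof}
Choose $\sigma\in(0,1)$ such that Lemma \ref{lem:leaf} holds with $p=1+\sigma$ in both dimensions $d$ and $d+1$. Put $p_j=1+\frac{\sigma}{j+1}$. We attach to each $B\in\cP_j$ an isotropic convex body $L_B\subset E_B$, and we write $\kappa_B$ for the function $\kappa$ of $Y_{L_B,p_j}$.

For $B\in\cP_0$ we take the body of Lemma \ref{lem:leaf}. For $B\in\cP_j$ with $j\ge1$, take independent vectors $Y_{L_{B'},p_{j-1}}$, one for each child $B'$ of $B$. By Lemma \ref{lem:radial}(ii), their joint law is that of $Y_{L_B,p_{j-1}}$ for an isotropic convex body $L_B$. If there is only one child, then $L_B=L_{B'}$.

We now change the exponent from $p_{j-1}$ to $p_j$. By \eqref{eq:add} and Lemma \ref{lem:radial}(i),
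$$
\kappa_B(u_B,v_B)=r_B\sum_{B'}\kappa_{B'}(u_{B'},v_{B'})+(r_B-1)\,G(u_B,v_B),
$$
where $r_B=\rho(\dim E_B,p_j)/\rho(\dim E_B,p_{j-1})$. Lemma \ref{lem:rho} and \eqref{eq:tree} give
$$
r_B-1\ge\frac{\sigma}{8(d+1)j(j+1)2^j}\ge\frac{\alpha}{j^22^j},\qquad\alpha:=\frac{\sigma}{16(d+1)}.
$$
By induction all the $\kappa_B$ are non-negative, and therefore
$$
\kappa_B(u_B,v_B)\ge\sum_{B'}\kappa_{B'}(u_{B'},v_{B'})+\frac{\alpha}{j^22^j}|u_B|^2|v_B|^2 .
$$

Let $K$ be the body attached to the root, and let $Y=Y_{K,p_h}$. Summing the last inequality over the tree shows that $1+\kappa_Y(u,v)$ is at least the right-hand side in the statement. On the other hand, for unit vectors,
$$
1+\kappa_Y(u,v)\le G(u,v)+\kappa_Y(u,v)=\rho(n,p_h)\big(1+f_K(u,v)\big),
$$
and $\rho(n,p_h)\le1+4/n$.
\end{proof}

It remains to count the vectors that can keep both sums in Proposition \ref{prop:body} small.

\begin{lemma}\label{lem:count}
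Let $A>0$, $0<\beta<\frac12$ and $t_j=Aj2^{j/2}/\sqrt n$. Let $w_1,\dots,w_m$ be probability measures on $\{1,\dots,N\}$ such that, whenever $r\ne s$,
\begin{itemize}
\item[(a)] $\sum_iw_r(i)w_s(i)\le(1-2\beta)/N$;
\item[(b)] $w_r(B)w_s(B)\le t_j^2$ for all $1\le j\le h$ and $B\in\cP_j$.
\end{itemize}
Then $m\le C(A,\beta)\sqrt n$.
\end{lemma}

\begin{proof}
For $j\ge1$, call $B\in\cP_j$ \emph{heavy for} $r$ if $w_r(B)>t_j$. By (b), a node is heavy for at most one index. Let $w_r'$ be the measure obtained from $w_r$ by deleting the mass of all nodes that are heavy for $r$.

The deleted set is the union of those heavy nodes that have no ancestor heavy for $r$. If such a node has level $j<h$, its parent is not heavy for $r$, so its mass is at most $t_{j+1}$. The root has mass $1$. By \eqref{eq:tree}, the total mass deleted from all the $m$ measures is at most
$$
1+\sum_{j=1}^{h-1}t_{j+1}\,\#\cP_j\le1+2A\sqrt n\sum_{j\ge1}(j+1)2^{(1-j)/2}\le C_1\sqrt n,
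$$
where $C_1$ depends only on $A$.

We may assume that $m\ge C_1\sqrt n$. Each $w'_r$ is carried by cells of $\cP_1$ that are not heavy for $r$, so $w_r'(i)\le t_1$ for all $i$. The Cauchy--Schwarz inequality and (a) yield
$$
(m-C_1\sqrt n)^2\le N\sum_{i=1}^N\Big(\sum_{r=1}^mw_r'(i)\Big)^2\le Nmt_1+(1-2\beta)m^2 .
$$
Hence $2\beta m\le2C_1\sqrt n+Nt_1\le(2C_1+3A)\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:none}]
Take $\delta=\eps/4$. Fix $d\ge3$ so large that the equation
$$
\frac{6-\eps/2}{6-\eps/4}\Big(1+\frac1d\Big)=1-2\beta
$$
defines a positive $\beta$. For $n\ge\max\{d^2,16/\eps\}$, let $K$ be the body of Proposition \ref{prop:body}, and identify $E$ isometrically with $\R^n$.

Suppose that the unit vectors $u_1,\dots,u_m\in E$ satisfy $f_K(u_r,u_s)\le(2-\eps)/n$ for all $r\ne s$. Then
$$
\Big(1+\frac4n\Big)\big(1+f_K(u_r,u_s)\big)-1\le\frac{6-\eps}n+\frac8{n^2}\le\frac{6-\eps/2}{n}.
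$$
Let $w_r(i)$ be the square of the $i$-th coordinate of $u_r$ in $\R^N$. All the summands in Proposition \ref{prop:body} are non-negative. The first sum gives condition (a), because $N\le(1+\frac1d)n$. The second gives condition (b) with $A=\sqrt{6/\alpha}$. Since $A$ and $\beta$ depend only on $\eps$, Lemma \ref{lem:count} shows that $m\le C(\eps)\sqrt n$.
\end{proof}

\begin{rmk}
The body may be taken to be a polytope: apply the theorem with $\eps/2$ and approximate $K$ by isotropic polytopes, so that $f$ converges uniformly on pairs of unit vectors. We do not know whether the order $\sqrt n$ can be lowered.
\end{rmk}

\section{The SNCP in a random basis}

We now prove Theorem \ref{thm:random} and Corollary \ref{cor:sharp}. Let $X$ be isotropic and log-concave. Its fourth cumulant tensor and the partial trace of this tensor are
$$
\cK_{ijkl}=\E X_iX_jX_kX_l-\delta_{ij}\delta_{kl}-\delta_{ik}\delta_{jl}-\delta_{il}\delta_{jk},\qquad M_{ij}=\sum_k\cK_{ijkk}.
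$$
We regard $\cK$ as a $4$-linear form, so that $f_X(u,v)=\cK(u,u,v,v)$ for $u\perp v$. Notice that $M_{ij}=\Cov(X_iX_j,|X|^2)-2\delta_{ij}$, and thus $\tr M=\Var|X|^2-2n$. Estimates like the next one, for cumulants of all orders, are central in \cite{BKL}. We only need their easy derivation from the Poincar\'e inequality.

\begin{lemma}\label{lem:HS}
The Hilbert--Schmidt norms of $M$ and $\cK$ are at most $6C_P\sqrt n$.
\end{lemma}

\begin{proof}
For a symmetric matrix $S$ we have $\Var\langle SX,X\rangle\le4C_P\|S\|_{HS}^2$. Hence
$$
|\tr(MS)|=\big|\Cov(\langle SX,X\rangle,|X|^2)-2\tr S\big|\le(4C_P+2)\sqrt n\,\|S\|_{HS},
$$
which gives the bound for $M$.

Let $T$ be a symmetric $3$-tensor with $\|T\|_{HS}=1$, and let
$$F(x)=\sum_{j,k,l}T_{jkl}(x_jx_kx_l-3\delta_{jk}x_l).$$
The variables $\partial_lF(X)=3\sum_{j,k}T_{jkl}(X_jX_k-\delta_{jk})$ are centered quadratic forms. So $\E|\nabla F(X)|^2\le36C_P$ and $\Var F(X)\le36C_P^2$. For each $i$ it follows that
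$$
\Big|\sum_{j,k,l}\cK_{ijkl}T_{jkl}\Big|=|\E X_iF(X)|\le6C_P .
$$
Thus $\sum_{j,k,l}\cK_{ijkl}^2\le36C_P^2$, and we sum over $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
Let $g,g'$ be independent standard Gaussian vectors. The Gram--Schmidt process writes $g=r_1\eta_1$ and $g'=s\eta_1+r_2\eta_2$. Here $r_1$, $r_2$, $s$ and $(\eta_1,\eta_2)$ are independent, and $(\eta_1,\eta_2)$ is distributed as two vectors of a random orthonormal basis. The variable $s$ is standard Gaussian, $\E r_1^2=n$, $\E r_1^4=n(n+2)$ and $\E r_2^2=n-1$. Consequently the polynomial
$$
F(g,g')=\cK(g,g,g',g')-\frac1{n+2}\cK(g,g,g,g)
$$
satisfies
$$
\E\big[F\mid\eta_1,\eta_2\big]=n(n-1)f_X(\eta_1,\eta_2).
$$
Since $\E F=(1-\frac3{n+2})\tr M$, the mean of $f_X(\eta_1,\eta_2)$ is $\frac{\tr M}{n(n+2)}$. Expanding in Hermite polynomials, we find
\begin{align*}
\Var\cK(g,g,g',g')&=4\|M\|_{HS}^2+4\|\cK\|_{HS}^2,\\
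\Var\cK(g,g,g,g)&=72\|M\|_{HS}^2+24\|\cK\|_{HS}^2 .
\end{align*}
By Jensen's inequality, (G1) and Lemma \ref{lem:HS}, for every $q\ge2$,
$$
\Big\|f_X(\eta_1,\eta_2)-\frac{\tr M}{n(n+2)}\Big\|_q\le\frac{q^2\sqrt{\Var F}}{n(n-1)}\le\frac{Cq^2C_P}{n^{3/2}} .
$$
Markov's inequality with $q$ of order $\sqrt t$ bounds the probability of the deviation for one pair by $Ce^{-c\sqrt t}$. A union bound over the pairs completes the proof.
\end{proof}

Taking $t$ to be a large multiple of $\log^2n$ and using $C_P\le C\log n$, we see that with probability at least $1-1/n$,
\begin{equation}\label{eq:typical}
\left|f_X(\eta_i,\eta_j)-\frac{\Var|X|^2-2n}{n(n+2)}\right|\le\frac{C\log^3n}{n^{3/2}}\qquad\text{for all }i\ne j .
\end{equation}

\begin{proof}[Proof of Corollary \ref{cor:sharp}]
By \eqref{eq:CK} and \eqref{eq:typical}, every isotropic convex body has an orthonormal basis with $f_K(\eta_i,\eta_j)\le2/n+Cn^{-3/2}\log^3n$ for all $i\ne j$. The matching lower bound is Theorem \ref{thm:none} with $m=n$.
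\end{proof}

\section{The SNCP on symmetric convex bodies}

In view of \eqref{eq:typical}, Theorem \ref{thm:sym} requires a variance bound with some constant smaller than $2$. We have not tried to optimize the one below.

\begin{proposition}\label{prop:var}
If $X$ is uniform on an isotropic convex body $K=-K$ in $\R^n$, then $\Var|X|^2\le\frac85n$.
\end{proposition}

The proof combines several known ideas. We differentiate a Monge--Amp\`ere equation twice, as in \cite{Ca,Ko}, and use the symmetry of third derivatives as Chen and Klartag \cite{CK} do for moment measures. We apply this to the transport from the Gaussian measure, because evenness then doubles the spectral gap, as in \cite{CFM}. The Stein kernel that we obtain is of the type introduced in \cite{Ch}; see also \cite{NP}.

Suppose first that $X$ is isotropic with density $e^{-V}$, where $V$ is even and smooth and $\nabla^2V$ lies between two positive multiples of the identity $I$. We call such a vector \emph{regular}. Let $\nabla\Phi$ be the Brenier map from $\gamma$ to the law of $X$. It is odd by uniqueness, and smooth by the regularity theory (see \cite{CF}). By Caffarelli's contraction theorem \cite{Ca}, applied to the map and to its inverse, the even matrix field $J=\nabla^2\Phi$ also lies between two positive multiples of $I$.

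For matrix fields on $(\R^n,\gamma)$ we write
$$
\tau(A)=\frac1n\E\tr A,\qquad\|A\|^2=\tau(AA^*),\qquad\cE(A,B)=\sum_{c=1}^n\tau(\partial_cA\,\partial_cB^*),
$$
and $\cE(A)=\cE(A,A)$. By (G2), $\|A-\E A\|^2\le\frac12\cE(A)$ when $A$ is even.

\begin{lemma}\label{lem:energy}
If $X$ is regular and $r\in\{2,3,4\}$, then $\displaystyle\cE(J^{r/2})\le\frac{r^2}{4(r+1)}\,\tau(J^r)$.
\end{lemma}

\begin{proof}
The change of variables formula reads
$$\log\det J(y)=V(\nabla\Phi(y))-\tfrac12|y|^2+\text{const}.$$
Let $\cL F=\tr(J^{-1}\nabla^2F)-\langle\nabla V(\nabla\Phi),\nabla F\rangle$. Differentiating the formula once shows that $\E\,\chi\cL F=-\E\langle J^{-1}\nabla\chi,\nabla F\rangle$ for smooth $F$ and $\chi\in C_c^\infty$. Differentiating it twice gives
\begin{equation}\label{eq:MA}
\cL J=D+J\,\nabla^2V(\nabla\Phi)\,J-I\succeq D-I,
\end{equation}
where $\cL$ acts entrywise and $D_{ij}=\tr(J^{-1}\partial_iJ\,J^{-1}\partial_jJ)$. Put
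$$
Q_r=\tr(J^rD)+\sum_{c,c'}(J^{-1})_{cc'}\tr\big(\partial_c(J^r)\,\partial_{c'}J\big).
$$
At a given point, choose orthonormal coordinates in which $J$ is diagonal, with entries $\lambda_1,\dots,\lambda_n$. Then
$$
Q_r=\sum_{a,b,c}\Phi_{abc}^2\left(\frac{\lambda_c^r}{\lambda_a\lambda_b}+\sum_{i=0}^{r-1}\frac{\lambda_a^i\lambda_b^{r-1-i}}{\lambda_c}\right).
$$
The bracket contains $r+1$ monomials, with exponents $(r,-1,-1)$ and $(i,r-1-i,-1)$. For $r\le4$ each of these triples majorizes $(r-2,0,0)$. Since the third derivative $\Phi_{abc}$ is symmetric in its indices, Muirhead's inequality gives
\begin{equation}\label{eq:Q}
Q_r\ge(r+1)\sum_{a,b,c}\Phi_{abc}^2\lambda_a^{r-2}.
\end{equation}

Take $\chi\in C_c^\infty$ with $0\le\chi\le1$. Multiply \eqref{eq:MA} by $\chi^2J^r$, take the trace and integrate by parts. Using \eqref{eq:Q} and the two-sided bound on $J$ to estimate the term with $\nabla\chi$, we get
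$$
\E\chi^2Q_r\le\E\tr J^r+C'\|\nabla\chi\|_\infty\big(\E\chi^2Q_r\big)^{1/2},
$$
with $C'$ independent of $\chi$. Letting $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, we conclude that $\E Q_r\le\E\tr J^r$.

Finally, in the same coordinates,
$$
\partial_c(J^{r/2})_{ab}=\Phi_{abc}\cdot\frac r2\int_0^1\big(s\lambda_a+(1-s)\lambda_b\big)^{r/2-1}ds .
$$
By Cauchy--Schwarz and the convexity of $\lambda\mapsto\lambda^{r-2}$, the square of the integral is at most $\frac12(\lambda_a^{r-2}+\lambda_b^{r-2})$. So \eqref{eq:Q} gives $\sum_c\|\partial_c(J^{r/2})\|_{HS}^2\le\frac{r^2}{4(r+1)}Q_r$.
\end{proof}

\begin{lemma}\label{lem:stein}
Let $X$ be an isotropic vector with an even log-concave density. For every smooth compactly supported $W:\R^n\to\R^n$,
$$
\big|\E\langle X,W(X)\rangle-\E\operatorname{div}W(X)\big|^2\le\frac{2n}5\,\E\|\nabla W(X)\|_{HS}^2 .
$$
\end{lemma}

\begin{proof}
Both sides are continuous under convergence in distribution. Convolving with a small Gaussian, multiplying the density by a wide Gaussian and returning to isotropic position, we may assume that $X$ is regular.

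Let $H=RJ$. This field is symmetric, even and bounded, and it belongs to $W^{1,2}(\gamma)$. With $X=\nabla\Phi$, the first identity in (G3) gives
$$
\E X_i\,w(X)=\sum_j\E\,(HJ)_{ij}\,\partial_jw(X)
$$
for every smooth Lipschitz $w$. In particular $\E HJ=I$. By Cauchy--Schwarz, it is enough to prove that $t:=\|HJ-I\|$ satisfies $t^2\le\frac25$.

\smallskip\noindent\emph{Step 1: second moments.}
Let $J=\sum_kJ_k$ be the Hermite expansion, in which only even $k$ occur. Put $S_k=\E J_k^2\succeq0$ and $s_k=\tau(S_k)$. Then
$$
I=\sum_k\frac{S_k}{k+1},\qquad P:=\E J^2=\sum_kS_k,\qquad U:=\E H^2=\sum_k\frac{S_k}{(k+1)^2}.
$$
Thus $U\preceq I\preceq P$. Also $\E J\preceq I$, because $(\E J)^2=S_0\preceq I$. Recall that $\cE(J)=\sum_kks_k$. By Lemma \ref{lem:energy} with $r=2$,
$$
\tau(P)-1=\sum_k\frac{ks_k}{k+1}\le\frac{\cE(J)}3\le\frac{\tau(P)}9 .
$$
So $\tau(J^2)\le\frac98$ and $\cE(J)\le\frac38$. It follows that
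\begin{equation}\label{eq:U}
\tau(U-U^2)\le\tau(I-U)=\sum_k\frac{ks_k}{(k+1)^2}\le\frac{\cE(J)}9\le\frac1{24}.
\end{equation}
Moreover, since $\tau\big((P-I)(I-U)\big)\ge0$,
\begin{equation}\label{eq:PU}
\tau(PU)-1\le\tau(P+U-2I)=\sum_k\frac{k^2s_k}{(k+1)^2}\le\frac{2\,\cE(J)}9\le\frac1{12}.
\end{equation}

\smallskip\noindent\emph{Step 2: the fluctuation of $J^2$.}
Let $\tilde J$ be an independent copy of $J$. Expanding in the eigenvectors of both matrices and using $2(\lambda\tilde\lambda)^{r/2}\le\lambda^{r-1}\tilde\lambda+\lambda\tilde\lambda^{r-1}$, we get
$$
2\tr(J^{r/2}\tilde J^{r/2})\le\tr(J^{r-1}\tilde J)+\tr(J\tilde J^{r-1}).
$$
As $\E J\preceq I$, this gives $\|\E J^{r/2}\|^2\le\tau(J^{r-1})$. By Lemma \ref{lem:energy} and evenness,
$$
\tau(J^r)-\|\E J^{r/2}\|^2=\|J^{r/2}-\E J^{r/2}\|^2\le\frac{r^2}{8(r+1)}\,\tau(J^r).
$$
For $r=3$ we obtain $\tau(J^3)\le\frac{32}{23}\tau(J^2)\le\frac{36}{23}$. For $r=4$ we then obtain
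$$
\|J^2-P\|^2\le\tfrac23\|P\|^2\le\tfrac23\tau(J^3)\le\tfrac{24}{23}.
$$
Put $x=\|H^2-U\|$. We have $1+t^2=\tau(J^2H^2)=\tau(PU)+\tau\big((J^2-P)(H^2-U)\big)$. So, by \eqref{eq:PU},
\begin{equation}\label{eq:t}
t^2\le\frac1{12}+\sqrt{\frac{24}{23}}\;x .
\end{equation}

\smallskip\noindent\emph{Step 3: the fluctuation of $H^2$.}
The second identity in (G3) gives
$$\tau(H^3J)=\tau(H^4)+\cE(H^3,H).$$
Diagonalizing $H$ at a point and using $a^2+ab+b^2\ge\frac34(a+b)^2$, we see that $\cE(H^3,H)\ge\frac34\cE(H^2)\ge\frac32x^2$. Moreover $\tau(H^4)=\tau(U^2)+x^2$, while
$$
\tau(H^3J)=\tau(U)+\tau\big((H^2-U)(HJ-I)\big)\le\tau(U)+xt .
$$
Together with \eqref{eq:U}, this yields
\begin{equation}\label{eq:x}
\frac52x^2\le xt+\frac1{24}.
\end{equation}

Suppose now that $t^2>\frac25$. Then $\frac1{24}<\frac5{48}t^2$, and \eqref{eq:x} gives
$$x\le\frac15\Big(1+\frac7{\sqrt{24}}\Big)t<0.486\,t.$$
By \eqref{eq:t}, $t^2-\frac t2\le\frac1{12}$. But $t^2-\frac t2>\frac25-\frac1{\sqrt{10}}>\frac1{12}$, a contradiction.
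\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:var}]
We use the Neumann problem as in \cite{K1}. By approximation we may assume that $\partial K$ is $C^\infty$. Since $\E|X|^2=n$, there is $\phi\in C^\infty(K)$ with $\Delta\phi=|x|^2-n$ in $K$ and zero normal derivative on $\partial K$. Reilly's formula and the convexity of $K$ give
$$
\E\|\nabla^2\phi(X)\|_{HS}^2\le\E\big(\Delta\phi(X)\big)^2=\Var|X|^2 .
$$
Integration by parts gives $\Var|X|^2=-2\,\E\langle X,\nabla\phi(X)\rangle$, and $\E\Delta\phi(X)=0$. Applying Lemma \ref{lem:stein} to a smooth compactly supported extension of $\nabla\phi$, we find
$$
\tfrac14\big(\Var|X|^2\big)^2\le\tfrac{2n}5\Var|X|^2 ,
$$
which is the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
By Proposition \ref{prop:var} and \eqref{eq:typical}, with probability at least $1-1/n$ we have, for all $i\ne j$,
$$
f_K(\eta_i,\eta_j)\le-\frac{2}{5(n+2)}+\frac{C\log^3n}{n^{3/2}} .
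$$
For large $n$ the right-hand side is at most $-\frac1{3n}$.
\end{proof}

\begin{rmk}
Theorem \ref{thm:sym} does not extend to even log-concave densities. If $L$ is the isotropic Euclidean ball, then $Y_{L,2}$ is Gaussian. By Lemmas \ref{lem:radial} and \ref{lem:rho}, the squares of any two nonzero linear functionals of $Y_{L,1}$ are positively correlated.
\end{rmk}

\begin{rmk}
The projection of $B_p^n$ onto $(1,\dots,1)^\perp$, studied in \cite[Section 4]{ABe}, is symmetric and has scalar covariance. By Theorem \ref{thm:sym} it satisfies the SNCP in most bases, for all $p\ge1$ and all $n$ larger than an absolute constant. For $p<2$ this should not be deduced from the statement about every basis in \cite[Corollary 1.2]{ABe}. In the arXiv version, that case rests on the bound $\sum u_i^2v_i^2\le\frac14$ for orthonormal $u,v$ in the hyperplane. The bound fails for $n>4$: the unit vectors parallel to $e_1-e_2$ and to $e_1+e_2-\frac2n(1,\dots,1)$ give $\frac12-\frac1n$.
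\end{rmk}

\end{document}
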